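# Necessary and Sufficient Conditions for Consistency of the Nearest Neighbor Density Estimator for *m*-AANA Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $k_n$-nearest neighbor density estimator for identically distributed $m$-asymptotically almost negatively associated samples with mixing coefficients $q(n)$. Let $k_n$ be regularly varying with $k_n\to\infty$ and $k_n/n\to0$, and let $q(n)$ be nonincreasing. We find necessary and sufficient conditions for weak, strong and complete consistency to hold for every such sample. This is done both at a continuity point where the density is positive and uniformly for a uniformly continuous density. The only case left uncharacterized is pointwise complete consistency when $k_n$ has index $1/2$. At a point where the density is positive and Lipschitz, a stepwise choice of $k_n/n$ improves the almost sure rate from $(\log n/n)^{1/4}$ to $(\log\log n/n)^{1/4}$, provided that $\sum q(n)^2/\log\log n<\infty$. This condition is also necessary for nonincreasing $q$. The proofs use a new maximal inequality in place of an earlier Bernstein inequality, which we show to be false.

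**Keywords:** nearest neighbor estimator; $m$-asymptotically almost negatively associated samples; necessary and sufficient conditions; strong consistency; uniform consistency

**MSC:** 62G05; 62G20; 60E15

## 1. Introduction

Suppose that $X_1,X_2,\dots$ have a common unknown density $f$ and distribution function $F$. Stationarity is not assumed. Given an integer $1\le k_n\le n$, the nearest neighbor estimator of Loftsgaarden and Quesenberry [1] is

$$f_n(x)=\frac{k_n}{2na_n(x)},\qquad a_n(x)=\min\{r\ge0:\nu_n(x,r)\ge k_n\},$$

where $\nu_n(x,r)=\#\{i\le n:|X_i-x|\le r\}$, and $f_n(x)=\infty$ if $a_n(x)=0$.

For independent data, Devroye and Wagner [2] proved strong uniform consistency. Under negative dependence, Yang [3] treated negatively associated samples; Wang and Hu [4] treated widely orthant dependent samples; and Wang and Wu [5] treated $m$-extended negatively dependent samples. The closest works to ours are those of Wu and Wang [6] and of Liu, Wu, Wang and Zhu [7], on the AANA and $m$-AANA samples defined below. They state the almost sure rates $(\log n/n)^{1/4}$ at a point and $(\log n/n)^{1/6}$ uniformly. More recent papers concern kernel estimators under AANA and related conditions [8,9], and nearest neighbor radii under strong mixing [10]. We know of no earlier necessary condition on the mixing coefficients for consistency of $f_n$.

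We use the following notions, due to Joag-Dev and Proschan [11], Chandra and Ghosal [12], and Nam et al. [13].

**Definition 1.** *A family of random variables is negatively associated (NA) if coordinatewise nondecreasing functions of two disjoint finite subfamilies have nonpositive covariance whenever it exists.*

**Definition 2.** *Let $m\ge1$ and $0\le q(n)\to0$. A sequence $\{X_n\}$ is $m$-asymptotically almost negatively associated ($m$-AANA) with coefficients $q$ if*

$$\operatorname{Cov}\big(\varphi(X_n),\psi(X_{n+m},\dots,X_{n+l})\big)\le q(n)\big[\operatorname{Var}\varphi(X_n)\operatorname{Var}\psi(X_{n+m},\dots,X_{n+l})\big]^{1/2}$$

*for all $n\ge1$, $l\ge m$ and all coordinatewise nondecreasing $\varphi,\psi$ with finite variances. When $m=1$, the sequence is called AANA.*

Let $\mathcal S_m(q,f)$ be the class of $m$-AANA sequences with coefficients $q$ and common density $f$. It contains every NA sequence with density $f$, and every AANA sequence with density $f$ and coefficients $q$.

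Theorem 1 of [7] asserts weak consistency when $k_n/n\to0$, $k_n^2/n\to\infty$ and

$$\Big(1+\sum_{i<n}q(i)\Big)\exp(-\gamma k_n^2/n)\to0\quad\text{for all }\gamma>0.\tag{1}$$

When $k_n^2/(n\log n)\to\infty$, strong and uniform consistency are asserted there with no restriction on $q$. These statements cannot be strengthened as they stand. Section 4 shows that Theorems 1–5 of [7] fail in this generality, as does the Bernstein inequality on which they rest.

Our aim is to find the exact conditions. For regularly varying $k_n$ and nonincreasing $q$, Theorem 2 shows that weak consistency throughout $\mathcal S_m(q,f)$, at a continuity point where $f>0$, is equivalent to

$$k_n^2/n\to\infty\quad\text{and}\quad q(n)=o(k_n/n).$$

It also gives the corresponding criteria for the other modes of convergence, with the one exception named in the abstract. Under the usual assumption $\sum q(n)^2<\infty$, our pointwise results go beyond the weak and almost sure claims of [6,7]. Condition (1) is not needed, and $\log n$ is replaced by $\log\log n$ both in the condition on $k_n$ and, for a suitable $k_n$, in the rate.

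Section 2 contains the lemmas, Section 3 the main results, Section 4 examples, and Section 5 the proofs. Section 6 concludes. We write $h_n=k_n/n$, $\log x=\max\{1,\ln x\}$, $x_+=\max\{x,0\}$, and $\Phi$ for the standard normal distribution function. The positive constants $C,c$ may change from line to line. We put $B_j=\{i:2^{j-1}<i\le2^j\}$ and abbreviate $2^j$ to $N$. Complete convergence $\mathcal E_n\to0$ means that $\sum_nP(\mathcal E_n>\varepsilon)<\infty$ for all $\varepsilon>0$.

Two settings, indexed by $d$, are treated together:

- $d=0$: $f$ is continuous at a fixed point $x_0$, and $\mathcal E_n=|f_n(x_0)-f(x_0)|$.
- $d=1$: $f$ is uniformly continuous, hence bounded, and $\mathcal E_n=\sup_x|f_n(x)-f(x)|$.

## 2. Preliminary Lemmas

The first lemma is an AANA counterpart, for indicators, of Shao's comparison theorem for NA variables [14]. As there, the variables are replaced one at a time by independent copies. Partial sums of $q$ also appear in the maximal inequality of [12].

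**Lemma 1.** *Let $Y_1,\dots,Y_n$ be $\{0,1\}$-valued AANA variables with coefficients $q_i$ and means $p_i$. Let $Y_1^*,\dots,Y_n^*$ be independent with the same marginals. Put $M=\max_{0\le l\le n}\sum_{i\le l}(Y_i-p_i)$, and define $M^*$ likewise. Then, for every real $a$,*

$$\|(M-a)_+\|_2\le\|(M^*-a)_+\|_2+\sum_{i=1}^nq_i.$$

**Proof.** Take $(Y_i^*)$ independent of $(Y_i)$. Let $M_i$ be the maximum formed from $Y_1^*,\dots,Y_i^*,Y_{i+1},\dots,Y_n$, and put $u_i=\|(M_i-a)_+\|_2$. For fixed $i$, set

$$U=\max_{0\le l<i}\sum_{r\le l}(Y_r^*-p_r),\qquad W=\sum_{r<i}(Y_r^*-p_r),\qquad R=\max_{i\le l\le n}\sum_{i<r\le l}(Y_r-p_r),$$

and $V_b=(\max\{U,W+b-p_i+R\}-a)_+$ for $b=0,1$. Then $(M_{i-1}-a)_+=V_{Y_i}$ and $(M_i-a)_+=V_{Y_i^*}$.

Let $\Gamma=V_1^2-V_0^2$. Since $Y_i^*$ is independent of $(U,W,R)$,

$$u_{i-1}^2-u_i^2=E[(Y_i-p_i)\Gamma],\qquad p_iEV_1^2\le u_i^2.$$

Also, $0\le V_1-V_0\le1$ gives $0\le\Gamma\le2V_1$.

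The function $r\mapsto(\max\{U,r\}-a)_+^2$ is convex. Thus, for fixed $(U,W)$, $\Gamma$ is nondecreasing in $R$, and hence in $Y_{i+1},\dots,Y_n$. Apply Definition 2 conditionally on $(U,W)$, and then Jensen's inequality:

$$u_{i-1}^2-u_i^2\le q_i\sqrt{p_i}\,\|\Gamma\|_2\le2q_i\sqrt{p_i}\,\|V_1\|_2\le2q_iu_i.$$

Therefore $u_{i-1}\le u_i+q_i$, and summing over $i$ proves the lemma. □

**Lemma 2.** *Let $\{X_i\}\in\mathcal S_m(q,f)$, let $I$ be a set of at most $n$ consecutive indices, where $n>0$ is real, and let $Q=\sum_{i\in I}q(i)$. For all $y$ and all $u>0$,*

$$P\Big(\max_l\Big|\sum_{i\in I,\,i\le l}\big(\mathbf 1\{X_i\le y\}-F(y)\big)\Big|\ge u\Big)\le8m^2\exp\Big(-\frac{u^2}{2m^2n}\Big)+\frac{16Q^2}{u^2}.$$

**Proof.** The bound exceeds $1$ if $u^2<n$, so assume $u^2\ge n$. Split $I$ into residue classes modulo $m$. Along each class the indicators $\mathbf 1\{X_i\le y\}$ are AANA with coefficients $q(i)$, because changing the signs of both functions in Definition 2 leaves the covariance unchanged.

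Let $M^{(1)},\dots,M^{(m)}$ be the corresponding maxima from Lemma 1, and put $a=u/(2m)$. Hoeffding's maximal inequality [15] gives $P(M^*\ge v)\le e^{-2v^2/n}$ for $v>0$. Hence

$$E(M^*-a)_+^2\le\int_0^\infty2ve^{-2(a+v)^2/n}\,dv\le\frac n2e^{-2a^2/n}.$$

If a partial sum is at least $u$, then $\sum_r(M^{(r)}-a)_+\ge u/2$. By Lemma 1 and Markov's inequality, this has probability at most

$$\frac4{u^2}\Big(m\sqrt{n/2}\,e^{-a^2/n}+Q\Big)^2\le4m^2e^{-u^2/(2m^2n)}+\frac{8Q^2}{u^2}.$$

The same argument applied to $\mathbf 1\{X_i>y\}$ bounds the lower tail. □

For a closed interval $J$, possibly $\mathbb R$, write $F(J)=P(X_1\in J)$ and

$$D_l(y)=\sum_{i\le l}\big(\mathbf 1\{X_i\le y\}-F(y)\big),\qquad\Delta_n(J)=\max_{l\le n}\sup_{y\in J}\max\{|D_l(y)|,|D_l(y-)|\}.$$

For $s>0$, define the weighted average

$$\bar q_s(n)^2=\frac1n\sum_{l=1}^n\Big(\frac ln\Big)^sq(l)^2.$$

The next inequality is the basis of all our upper bounds.

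**Lemma 3.** *Let $\{X_i\}\in\mathcal S_m(q,f)$, $d\in\{0,1\}$, $0<s<1+d$ and $A\ge1$. There are $C,c>0$, depending only on $m,d,s,A$, such that*

$$P(\Delta_n(J)>nt)\le Ct^{-d}\Big\{e^{-cnt^2}+\frac{\bar q_s(n)^2}{t^2}\Big\}$$

*whenever $0<t\le1$ and $F(J)\le At^{1-d}$.*

**Proof.** We may assume $nt^2\ge1$. Choose $0<\delta<1/4$ with $(2+d)\delta\le1+d-s$. For $i\ge0$, put

$$n_i=2^{-i}n,\qquad I_i=\{l:n_i/2<l\le n_i\},\qquad u_i=\tfrac12(1-2^{-\delta})2^{-i\delta}nt.$$

Define $\Delta^{(i)}$ like $\Delta_n(J)$, using only the observations with indices in $I_i$. Then $\Delta_n(J)\le\sum_i\Delta^{(i)}$ and $\sum_i2u_i=nt$. It is therefore enough to bound $\sum_iP(\Delta^{(i)}>2u_i)$. The terms with $u_i\ge n_i$ vanish.

Suppose that $u_i<n_i$. Take a grid in $J$ that includes its possibly infinite endpoints and has $F$-increments at most $u_i/n_i$. The number of points needed is at most

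$$2+n_iF(J)/u_i\le Ct^{-d}2^{-id(1-\delta)}.$$

For $d=1$ we have used $n_i/u_i>1$ here. Almost surely no observation equals a grid point. By monotonicity, $\Delta^{(i)}$ then exceeds the corresponding maximum over the grid by at most $u_i$. Lemma 2 and the Cauchy–Schwarz inequality give

$$P(\Delta^{(i)}>2u_i)\le Ct^{-d}\Big\{\exp\big(-cnt^22^{i(1-2\delta)}\big)+\frac{2^{-i(1+d-(2+d)\delta)}}{nt^2}\sum_{l\in I_i}q(l)^2\Big\}.$$

As $nt^2\ge1$, the exponential terms sum to at most $Ce^{-cnt^2}$. In the second term, the power of $2$ is at most $2^{-is}\le2^s(l/n)^s$ for $l\in I_i$. Summation over $i$ gives the result. □

We pass from $f_n$ to counts in the standard way (cf. [3,6]), through

$$f_n(x)\ge y\iff\nu_n\big(x,h_n/(2y)\big)\ge k_n\qquad(y>0).\tag{2}$$

**Lemma 4.** *Fix $x$, $n$ and $\varepsilon>0$. Let $\mathcal R$ consist of $r_+=h_n/(2(f(x)+\varepsilon))$ and, if $f(x)>2\varepsilon$, also of $r_-=h_n/(2(f(x)-\varepsilon))$. These radii are at most $h_n/(2\varepsilon)$. Suppose that*

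$$|F(x+r)-F(x-r)-2rf(x)|\le\varepsilon r\quad\text{for }r\in\mathcal R.\tag{3}$$

*If $|f_n(x)-f(x)|>2\varepsilon$, then for some $r\in\mathcal R$,*

$$\max\{|D_n(x+r)|,|D_n((x-r)-)|\}\ge\frac{\varepsilon k_n}{4(f(x)+\varepsilon)}.$$

**Proof.** Put $\mu(r)=F(x+r)-F(x-r)$ and $\kappa=\varepsilon/(2(f(x)+\varepsilon))$.

If $f_n(x)>f(x)+2\varepsilon$, then $\nu_n(x,r_+)\ge k_n$ by (2), while $n\mu(r_+)\le(1-\kappa)k_n$ by (3). If $f_n(x)<f(x)-2\varepsilon$, then $f(x)>2\varepsilon$ and $\nu_n(x,r_-)<k_n$, while $n\mu(r_-)\ge(1+\kappa)k_n$.

In both cases the claim follows from $\nu_n(x,r)-n\mu(r)=D_n(x+r)-D_n((x-r)-)$. □

A positive sequence $v_n$ is *regularly varying with index* $\sigma$ if $v_{\lfloor\lambda n\rfloor}/v_n\to\lambda^\sigma$ for every $\lambda>0$. The convergence is then locally uniform in $\lambda$. Moreover, for each $\sigma'>\sigma$, Potter's bound $v_n/v_l\le C(n/l)^{\sigma'}$ holds for $l\le n$; see [16].

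**Lemma 5.** *Let $v_n$ be regularly varying with index $\sigma$.*

*(a) If $\sigma<s+1$ and $v_nq(n)^2\to0$, then $v_n\bar q_s(n)^2\to0$.*

*(b) If $\sigma<s$ and $\sum v_nq(n)^2<\infty$, then $\sum_nv_n\bar q_s(n)^2<\infty$ and $\sum_jNv_N\bar q_s(N)^2<\infty$.*

**Proof.** (a) Take $\sigma<\sigma'<s+1$. By Potter's bound,

$$v_n\bar q_s(n)^2\le\frac Cn\sum_{l\le n}(l/n)^{s-\sigma'}v_lq(l)^2.$$

The weights $n^{-1}(l/n)^{s-\sigma'}$ have bounded sums, and each tends to $0$ for fixed $l$. So the right side tends to $0$.

(b) Potter's bound with $\sigma<\sigma'<s$ gives $\sum_{n\ge l}v_nn^{-1-s}\le Cv_ll^{-s}$. Interchanging the order of summation proves the first claim. Since $n^{1+s}\bar q_s(n)^2$ is nondecreasing, $v_N\bar q_s(N)^2\le Cv_n\bar q_s(n)^2$ for $N\le n<2N$. This proves the second. □

The remaining lemmas serve to prove necessity. For a distribution function $K$, let $K^{-1}(v)=\inf\{u:K(u)\ge v\}$, so that $K^{-1}(v)\le u$ exactly when $v\le K(u)$.

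**Lemma 6.** *Let $K_i$ be continuous random distribution functions, determined by a random element $\zeta$, with $EK_i=F$. Suppose that $K_i=F$ outside $[y_1,y_2]$, that $\min\{F(y_1),1-F(y_2)\}\ge\eta>0$, and that $\operatorname{Var}K_i(u)\le\eta^2q(i)^2$ for all $u$. Let $V_i$ be independent uniform variables on $(0,1)$, independent of $\zeta$. Then $X_i=K_i^{-1}(V_i)$ is an AANA sequence with coefficients $q$ and marginal $F$.*

**Proof.** The marginal is $EK_i=F$. Let $\varphi$ be nondecreasing with $\operatorname{Var}\varphi(X_i)<\infty$. Integration by parts gives

$$E[\varphi(X_i)\mid\zeta]-E\varphi(X_i)=-\int_{y_1}^{y_2}(K_i-F)\,d\varphi.$$

By Minkowski's inequality, its $L^2$ norm is at most $\eta q(i)(\varphi(y_2)-\varphi(y_1))$. If $X_i'$ is an independent copy of $X_i$, then

$$\operatorname{Var}\varphi(X_i)=\tfrac12E(\varphi(X_i)-\varphi(X_i'))^2\ge\eta^2(\varphi(y_2)-\varphi(y_1))^2.$$

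Thus $\operatorname{Var}E[\varphi(X_i)\mid\zeta]\le q(i)^2\operatorname{Var}\varphi(X_i)$.

The variables are independent given $\zeta$. So, for a square integrable function $\psi$ of later variables, $\operatorname{Cov}(\varphi(X_i),\psi)=\operatorname{Cov}(E[\varphi(X_i)\mid\zeta],\psi)$. The Cauchy–Schwarz inequality finishes the proof. □

The next lemma adapts the Gaussian interpolation method of Joag-Dev, Perlman and Pitt [17]. We use the following identity (see [18]). If $G,G'$ are independent centered Gaussian vectors with covariance matrix $\Sigma$, and $\varphi,\psi$ are smooth with bounded derivatives, then

$$\operatorname{Cov}(\varphi(G),\psi(G))=\int_0^1E\big\langle\Sigma\nabla\varphi(G),\nabla\psi(\lambda G+\sqrt{1-\lambda^2}\,G')\big\rangle\,d\lambda.\tag{4}$$

**Lemma 7.** *Let $n\le N$, and let $Z_1,\dots,Z_n$ be jointly Gaussian standard normal variables with all correlations equal to $-1/N$. Let $\xi$ be an independent standard normal vector in $\mathbb R^L$. Let $K_v$, $v\in\mathbb R^L$, be distribution functions. Suppose that, for each $u$, either $K_v(u)$ does not depend on $v$, or $v\mapsto\Phi^{-1}(K_v(u))$ is finite and $N^{-1/2}$-Lipschitz. Then the variables $K_\xi^{-1}(\Phi(Z_i))$, $i\le n$, are NA.*

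**Proof.** Put $T(z,v)=K_v^{-1}(\Phi(z))$, and suppose that $z'-z\ge N^{-1/2}|v'-v|$. By the hypothesis, $\Phi(z')\le K_{v'}(u)$ implies $\Phi(z)\le K_v(u)$. Hence $T(z,v)\le T(z',v')$.

By truncation, it suffices to consider bounded nondecreasing functions of $(T(z_i,v))_{i\in I}$ and $(T(z_i,v))_{i\in I'}$, where $I\cap I'=\emptyset$. Regard them as functions $\varphi,\psi$ of $(z,v)$. Then $\varphi$ does not depend on $z_i$ for $i\notin I$, and

$$\varphi(z',v')\ge\varphi(z,v)\quad\text{if }z_i'-z_i\ge N^{-1/2}|v'-v|\text{ for all }i\in I.$$

The same holds for $\psi$ with $I'$. Mollification preserves these properties. The mollified functions converge boundedly and almost everywhere, and $(Z,\xi)$ has a density. We may therefore assume that $\varphi,\psi$ are smooth with bounded derivatives.

Put $a=\sum_{i\in I}\partial_{z_i}\varphi$ and $b=\sum_{i\in I'}\partial_{z_i}\psi$. The monotonicity above gives $|\nabla_v\varphi|\le N^{-1/2}a$ and $|\nabla_v\psi|\le N^{-1/2}b$. With each factor evaluated at its own argument, the inner product in (4) is

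$$-ab/N+\langle\nabla_v\varphi,\nabla_v\psi\rangle\le0.\qquad\square$$

We now move a small amount of mass across one edge of the nearest neighbor window and compare the two directions of the move. This is a two-point argument in the manner of Le Cam.

**Lemma 8.** *In either setting $d\in\{0,1\}$, let $f_0=f(x_0)>0$, where for $d=1$ the point $x_0$ is any point with this property. Let $h_n\to0$, and let $q$ be nonincreasing. There are $\gamma_0,\delta,\Lambda>0$, depending only on $f$ and $x_0$, for which the following holds. Suppose that $Nw_j\to\infty$ and $0<w_j\le\gamma_0h_N$ for large $j$. Consider either of the choices*

$$\text{(a)}\ \ P_j=\min\{1,w_j^{-2-d}q(N)^2\},\qquad\text{(b)}\ \ P_j=\min\{1,w_j^{-d}e^{-\Lambda Nw_j^2}\}.$$

*There is a sequence with density $f$, AANA with coefficients $q$ in case (a) and NA in case (b), such that:*

*(i) $P(\mathcal E_n\ge\delta w_j/h_N)\ge cP_j$ for all large $j$ and all $n\in[3N/4,N]$ with $|h_n-h_N|\le f_0w_j/4$;*

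*(ii) if $\sum P_j=\infty$, then $P(\mathcal E_N\ge\delta w_j/h_N\text{ for infinitely many }j)\ge1/4$.*

**Proof.** *Step 1: the construction.* Choose $\rho>0$ with $f_0/2\le f\le2f_0$ on $[x_0-2\rho,x_0+2\rho]$. Put

$$H=[x_0-\rho,x_0+\rho],\qquad\eta=f_0\rho/2,\qquad\gamma_0=1/(8f_0),\qquad\delta=f_0^2/5000.$$

Then $\eta\le F\le1-\eta$ on $H$. For large $j$, define

$$\mathcal Y_j=\begin{cases}\{x_0+h_N/(2f_0)\},&d=0,\\ \{x_0+2lw_j:l\in\mathbb N,\ 1\le l\le\rho/(4w_j)\},&d=1.\end{cases}$$

For the remaining $j$, let $\mathcal Y_j=\emptyset$. The cells $(y-w_j,y+w_j)$, $y\in\mathcal Y_j$, are disjoint and lie in $H$.

Let $\zeta_{j,y}$ be independent symmetric variables in $[-1,1]$. Let $V_i$ be uniform variables, jointly independent of $\zeta$. Set

$$K_j(u)=F(u)+\frac{f_0}2\sum_{y\in\mathcal Y_j}\zeta_{j,y}(w_j-|u-y|)_+,\qquad X_i=K_j^{-1}(V_i)\quad(i\in B_j,\ j\ge0).$$

Each $K_j$ has a nonnegative density, which is at most $3f_0$ on $H$. Also $EK_j=F$, so each $X_i$ has density $f$. Write $p_j=P(|\zeta_{j,y}|=1)$.

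In case (a), take the $V_i$ independent, and let $\zeta_{j,y}\in\{-1,0,1\}$ with $p_j=\min\{1,\rho^2q(N)^2/w_j^2\}$. For $i\in B_j$,

$$\operatorname{Var}K_j(u)\le(f_0w_j/2)^2p_j\le\eta^2q(i)^2,$$

so Lemma 6 applies.

In case (b), take $V_i=\Phi(Z_i)$, where the standard Gaussian variables $Z_i$ have correlation $-1/N$ within $B_j$ and different blocks are independent. Let $\sqrt\Lambda$ be $f_0/2$ times the Lipschitz constant of $\Phi^{-1}$ on $[\eta,1-\eta]$. With independent standard normal $\xi_{j,y}$, put

$$\zeta_{j,y}=\max\Big\{-1,\min\Big\{1,\frac{\xi_{j,y}}{w_j\sqrt{\Lambda N}}\Big\}\Big\}.$$

On $H$ we have $\eta\le K_j\le1-\eta$, and outside $H$ we have $K_j=F$. Each block is therefore NA by Lemma 7. A union of independent NA families is NA [11], so the whole sequence is NA. The normal tail gives $p_j\ge ce^{-\Lambda Nw_j^2}$.

In both cases the events $A_j=\{|\zeta_{j,y}|=1\text{ for some }y\}$ are independent, and for large $j$,

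$$P(A_j)\ge\tfrac12\min\{1,|\mathcal Y_j|p_j\}\ge cP_j.\tag{5}$$

*Step 2: comparing the two signs.* Let $\mathcal A$ be the $\sigma$-field generated by all the $|\zeta_{j,y}|$. We claim that, for $j$ and $n$ as in (i),

$$P(\mathcal E_n\ge\varepsilon\mid\mathcal A)\ge\tfrac14\quad\text{on }A_j,\qquad\text{where }\varepsilon=\delta w_j/h_N.\tag{6}$$

On $A_j$, let $y$ be the first point with $|\zeta_{j,y}|=1$. Choose $x$ with $x+h_N/(2f(x))=y$. For $d=0$, take $x=x_0$. For $d=1$, the intermediate value theorem gives such an $x$ in $[y-h_N/f_0,y]$. Since $y-x\ge h_N/(4f_0)\ge2w_j$, the point $x$ lies to the left of the cell at $y$.

Put $r_1=h_n/(2(f(x)+\varepsilon))$ and $r_2=h_n/(2(f(x)-\varepsilon))$. We have $h_n\le2h_N$ and $\varepsilon\le f_0/4$, so

$$r_2-r_1=\frac{h_n\varepsilon}{f(x)^2-\varepsilon^2}\le\frac{11\delta w_j}{f_0^2}\le\frac{w_j}4.$$

Together with $|h_n-h_N|\le f_0w_j/4$, this gives $|x+r_1-y|\le w_j/2$. Also $[x-r_2,x+r_2]\subset H$ for large $j$.

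Condition on all of $\zeta$ except the sign of $\zeta_{j,y}$, which remains a fair sign. Using the same $V_i$, form the counts $\nu_n^+$ and $\nu_n^-$ for the two signs, and set

$$M=\nu_n^+(x,r_1)-\nu_n^-(x,r_1),\qquad W=\nu_n^-(x,r_2)-\nu_n^-(x,r_1).$$

If $|f_n(x)-f(x)|<\varepsilon$ for both signs, then (2) gives $\nu_n^+(x,r_1)<k_n\le\nu_n^-(x,r_2)$, and so $M<W$.

The sign does not affect $K_j(x-r_1)$. Hence, almost surely, $M$ counts the $V_i$ with $N/2<i\le n$ that fall in a fixed interval of length $f_0(w_j-|x+r_1-y|)\ge f_0w_j/2$. Thus $EM\ge f_0Nw_j/8$.

Moreover, $\operatorname{Var}M\le2EM$. This is immediate in case (a). In case (b) it follows from Gebelein's inequality [19]: square integrable functions of two jointly normal variables with correlation $r$ have correlation at most $|r|$.

The bound on the conditional densities gives $EW\le6f_0N(r_2-r_1)\le66\delta Nw_j/f_0$. By Chebyshev's and Markov's inequalities, for large $j$,

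$$P\Big(M<\frac{f_0Nw_j}{16}\Big)\le\frac{64}{f_0Nw_j}\le\frac14,\qquad P\Big(W>\frac{f_0Nw_j}{16}\Big)\le\frac{1056\,\delta}{f_0^2}\le\frac14.$$

So, with probability at least $1/2$, at least one sign gives an error of at least $\varepsilon$. Averaging over the sign proves (6).

*Step 3: conclusion.* Assertion (i) follows from (5) and (6). If $\sum P_j=\infty$, the second Borel–Cantelli lemma shows that almost surely infinitely many $A_j$ occur. The conditional reverse Fatou lemma, applied to (6) with $n=N$, then gives (ii). □

## 3. Main Results

We begin with a bound that requires no regularity of $k_n$ or $q$.

**Theorem 1.** *In either setting $d\in\{0,1\}$, let $\{X_n\}\in\mathcal S_m(q,f)$, $h_n\to0$ and $0<s<1+d$. For each $\varepsilon>0$ there are $C,c>0$ such that, for all large $n$,*

$$P(\mathcal E_n>\varepsilon)\le Ch_n^{-d}\Big\{\exp\Big(-\frac{ck_n^2}n\Big)+\frac{\bar q_s(n)^2}{h_n^2}\Big\}.\tag{7}$$

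Our principal result shows that both terms are needed. Define

$$\pi_n(\varepsilon)=h_n^{-d}\Big\{\exp\Big(-\frac{\varepsilon k_n^2}n\Big)+\frac{q(n)^2}{h_n^2}\Big\}.$$

**Theorem 2.** *In either setting $d\in\{0,1\}$, let $k_n$ be regularly varying with index $\alpha$, with $k_n\to\infty$ and $k_n/n\to0$. The following hold for every sequence in $\mathcal S_m(q,f)$.*

*(i) If $\pi_n(\varepsilon)\to0$ for all $\varepsilon>0$, then $\mathcal E_n\to0$ in probability.*

*(ii) If $\sum\pi_n(\varepsilon)/n<\infty$ for all $\varepsilon>0$, then $\mathcal E_n\to0$ almost surely.*

*(iii) If $\sum\pi_n(\varepsilon)<\infty$ for all $\varepsilon>0$, and $(d,\alpha)\ne(0,1/2)$, then $\mathcal E_n\to0$ completely.*

*Conversely, let $q$ be nonincreasing, and let $f(x_0)>0$ if $d=0$. If the condition on $\pi_n$ in (i), (ii) or (iii) fails, then the corresponding convergence fails for some AANA sequence with coefficients $q$ and density $f$.*

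**Remark 1.** For $d=1$, the exponential part of each of the three conditions is equivalent to $k_n^2/(n\log n)\to\infty$.

This growth is sufficient because $h_n^{-1}\le n$. Conversely, each condition implies $h_n^{-1}e^{-\varepsilon k_n^2/n}\to0$ for all $\varepsilon$; for (ii), sum over $[n,2n]$ and use regular variation. If $k_n^2\le An\log n$ along a subsequence, then this quantity is at least $n^{1/2-\varepsilon A}(A\log n)^{-1/2}$ along it, which is unbounded for small $\varepsilon$.

Under the hypotheses of the converse, the necessary and sufficient conditions are therefore as follows.

| Mode | At a point | Uniformly |
|---|---|---|
| Weak | $k_n^2/n\to\infty$ and $q(n)^2/h_n^2\to0$ | $k_n^2/(n\log n)\to\infty$ and $q(n)^2/h_n^3\to0$ |
| Strong | $\sum n^{-1}e^{-\varepsilon k_n^2/n}<\infty$ for all $\varepsilon>0$, and $\sum q(n)^2/(nh_n^2)<\infty$ | $k_n^2/(n\log n)\to\infty$ and $\sum q(n)^2/(nh_n^3)<\infty$ |
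| Complete | For $\alpha\ne1/2$: $\alpha>1/2$ and $\sum q(n)^2/h_n^2<\infty$ | $k_n^2/(n\log n)\to\infty$ and $\sum q(n)^2/h_n^3<\infty$ |

**Corollary 1.** *Let $\{X_n\}\in\mathcal S_m(q,f)$ and $k_n/n\to0$, and let $f$ be continuous at $x_0$.*

*(a) If $q(n)=O(n^{-1/2})$ or $\sum q(n)^2<\infty$, then $k_n^2/n\to\infty$ implies $f_n(x_0)\to f(x_0)$ in probability.*

*(b) If $\sum q(n)^2/\log\log n<\infty$ and $k_n$ is regularly varying, then $k_n^2/(n\log\log n)\to\infty$ implies $f_n(x_0)\to f(x_0)$ almost surely.*

**Remark 2.** For $q(n)=n^{-1/2}$, condition (1) requires $k_n^2/(n\log n)\to\infty$, and part (a) removes the logarithm. Part (b) covers $k_n\sim\sqrt n\log\log n$. For this choice the series condition of [7, Theorem 2] fails even when $q=0$.

We turn to rates. For $0<\beta\le2$, consider the condition

$$|f(x+y)+f(x-y)-2f(x)|\le L|y|^\beta\quad\text{for }|y|\le y_0,\tag{8}$$

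where $L,y_0>0$. A Lipschitz condition gives $\beta=1$, and a bounded second derivative gives $\beta=2$.

**Theorem 3.** *Let $f$ be continuous and positive at $x_0$ and satisfy (8) there. Let $k_n=\lceil nb_j\rceil$ for $n\in B_j$, where $0<b_j\le1$. Let $t_n\ge(\log\log n/n)^{1/2}$ be regularly varying, with $t_n/h_n\to0$ and $h_n^{1+\beta}=O(t_n)$. If*

$$\sum_{n=1}^\infty\frac{q(n)^2}{nt_n^2}<\infty,\tag{9}$$

*then $|f_n(x_0)-f(x_0)|=O(t_n/h_n)$ almost surely for every sequence in $\mathcal S_m(q,f)$. For nonincreasing $q$, condition (9) is also necessary for this conclusion.*

**Corollary 2.** *Let $f$ be as in Theorem 3, and let $k_n=\lceil n(\log\log N/N)^{1/(2\beta+2)}\rceil$ for $n\in B_j$. If $\sum q(n)^2/\log\log n<\infty$, then, for every sequence in $\mathcal S_m(q,f)$,*

$$|f_n(x_0)-f(x_0)|=O\Big(\Big(\frac{\log\log n}n\Big)^{\beta/(2\beta+2)}\Big)\quad\text{a.s.}$$

*The series condition is necessary for nonincreasing $q$. The symbol $O$ cannot be replaced by $o$, even within the class of NA sequences.*

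For $\beta=1$ the rate is $(\log\log n/n)^{1/4}$, compared with the almost sure rate $(\log n/n)^{1/4}$ stated in [6,7].

**Theorem 4.** *Let $f$ be uniformly continuous and satisfy (8) for all $x$, with the same $L$ and $y_0$. Let $t_n\ge(\log n/n)^{1/2}$ be regularly varying, with $t_n/h_n\to0$ and $h_n^{(2\beta+1)/(\beta+1)}=O(t_n)$. If*

$$\sum_{n=1}^\infty\frac{q(n)^2}{nt_n^3}<\infty,\tag{10}$$

*then $\sup_x|f_n(x)-f(x)|=O(t_n/h_n)$ almost surely for every sequence in $\mathcal S_m(q,f)$. For nonincreasing $q$, condition (10) is also necessary for this conclusion.*

This identifies exactly when the almost sure uniform rate stated in [7] is valid.

**Corollary 3.** *Let $f$ be Lipschitz on $\mathbb R$, let $k_n=\lfloor n^{2/3}\log^{1/3}n\rfloor$, and let $q$ be nonincreasing. Then $\sup_x|f_n(x)-f(x)|=O((\log n/n)^{1/6})$ almost surely for every sequence in $\mathcal S_m(q,f)$ if and only if*

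$$\sum_{n=1}^\infty\frac{n^{1/2}q(n)^2}{\log^{3/2}n}<\infty.$$

*The symbol $O$ cannot be replaced by $o$, even within the class of NA sequences.*

## 4. Examples

The first example explains why Lemmas 2 and 3 contain a polynomial term.

**Example 1.** Lemma 3 of [7], quoted there from [6], asserts that centered AANA variables bounded by $b$ satisfy

$$P\Big(\Big|\sum_{i\le n}X_i\Big|\ge u\Big)\le C\Big(1+\sum_{i<n}q(i)\Big)\exp\Big\{-\frac{u^2}{2\sum_{i\le n}EX_i^2+2bu/3}\Big\}.\tag{11}$$

Take fair signs $Y_i,\sigma_j$ and events $A_j$ with $P(A_j)=16^{-j}$, all independent. For $i\in B_j$, let $X_i=\sigma_j$ on $A_j$, and $X_i=Y_i$ otherwise.

Each $X_i$ is a fair sign, so every function of it is affine. Given all the $\sigma_j$ and $\mathbf 1_{A_j}$, the variables are independent. The conditional mean of $X_i$ is $\sigma_j\mathbf 1_{A_j}$, which has standard deviation $4^{-j}$. As at the end of the proof of Lemma 6, the sequence is AANA with $q(i)=4^{-j}\le i^{-2}$.

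For $n=2^j$, the sum over $B_j$ equals $\sigma_jn/2$ on $A_j$, and $(\sigma_j,A_j)$ is independent of the earlier variables. Hence

$$P\Big(\Big|\sum_{i\le n}X_i\Big|\ge\frac n2\Big)\ge\frac1{2n^4}.$$

Inequality (11) would bound this by $Ce^{-3n/28}$. It is therefore false, even for summable coefficients.

**Example 2.** Let $f$ be the standard normal density, $k_n=\lfloor n^{2/3}\rfloor$ and $q(n)=n^{-1/3}$. The hypotheses of Theorems 1–5 of [7] all hold. However, $q(n)/h_n\to1$. By Theorem 2 there is an AANA sample with these coefficients for which $f_n(0)$ does not converge to $f(0)$ in probability. Thus none of those five theorems holds as stated.

**Example 3.** Let $k_n=\lfloor n^\alpha\rfloor$ with $1/2<\alpha<1$, and let $q(n)=n^{-a}$ with $a>0$. Assume $f(x_0)>0$ if $d=0$. Weak and strong consistency throughout $\mathcal S_m(q,f)$ are each equivalent to

$$a>(1+d/2)(1-\alpha),$$

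and complete consistency is equivalent to $a>(1+d/2)(1-\alpha)+1/2$. For $\alpha=3/4$, the thresholds for strong consistency are $1/4$ at a point and $3/8$ uniformly.

## 5. Proof of the Main Results

**Proof of Theorem 1.** It suffices to bound $P(\mathcal E_n>2\varepsilon)$. For $d=0$, put $T=f(x_0)$ and $J_n=[x_0-h_n/(2\varepsilon),x_0+h_n/(2\varepsilon)]$. For $d=1$, put $T=\sup f$ and $J_n=\mathbb R$.

The radii in Lemma 4 are at most $h_n/(2\varepsilon)\to0$. Hence (3) holds for large $n$, at $x_0$ if $d=0$ and at all $x$ if $d=1$. With $\kappa=\varepsilon/(5(T+\varepsilon))$, we obtain

$$\{\mathcal E_n>2\varepsilon\}\subset\{\Delta_n(J_n)>\kappa k_n\}.\tag{12}$$

Since $F(J_n)\le Ch_n^{1-d}$, Lemma 3 with $t=\kappa h_n$ gives (7). □

**Proof of Theorem 2.** The assumptions imply $0\le\alpha\le1$. So, for large $n$ and $n\le l\le2n$,

$$\frac{k_l}{k_n},\quad\frac{h_l}{h_n},\quad\frac{k_l^2/l}{k_n^2/n}\quad\text{all lie in }[1/3,3].\tag{13}$$

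*Sufficiency.* Each condition forces $\alpha\ge1/2$, since otherwise $k_n^2/n\to0$ and $\liminf\pi_n(\varepsilon)\ge1$. The sequence $v_n=h_n^{-2-d}$ is thus regularly varying with index

$$\sigma=(2+d)(1-\alpha)\le1+d/2.$$

For (i), choose $d/2<s<1+d$. By Lemma 5(a), the right side of (7) tends to $0$.

For (iii), the exclusion of $(d,\alpha)=(0,1/2)$ gives $\sigma<1+d$. Choose $\sigma<s<1+d$. By Lemma 5(b), the right side of (7) is summable.

For (ii), choose $d/2<s<1+d$. By (12) and (13), for large $j$,

$$\Big\{\max_{n\in B_j}\mathcal E_n>2\varepsilon\Big\}\subset\{\Delta_N(J)>\kappa k_N/3\}.$$

Here $J=[x_0-3h_N/(2\varepsilon),x_0+3h_N/(2\varepsilon)]$ if $d=0$, and $J=\mathbb R$ if $d=1$. By Lemma 3, this event has probability at most

$$Ch_N^{-d}e^{-ck_N^2/N}+Cv_N\bar q_s(N)^2.$$

By (13), the first term is at most $C\sum_{N\le n<2N}\pi_n(c/3)/n$, so it is summable in $j$. The second is summable by Lemma 5(b) applied to $v_n/n$, whose index is $\sigma-1<s$. The Borel–Cantelli lemma gives (ii).

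*Necessity.* Suppose that one of the conditions fails for some $\varepsilon$. By (13) and the monotonicity of $q$, for large $j$,

$$\pi_n(\varepsilon)\le C\pi_N(\varepsilon/3)\qquad(N\le n<2N).$$

Apply Lemma 8 with $w_j=\gamma h_N$, where $0<\gamma\le\gamma_0$ and $\Lambda\gamma^2\le\varepsilon/3$. This is allowed because $Nw_j=\gamma k_N\to\infty$. Before truncation at $1$, the two choices of $P_j$ dominate, up to constants, the two terms of $\pi_N(\varepsilon/3)$. So, for at least one choice, we have in the three cases respectively

$$P_j\not\to0,\qquad\sum_jP_j=\infty,\qquad\sum_jNP_j=\infty.$$

The error level in Lemma 8 is now the constant $\delta\gamma$. In the first case, Lemma 8(i) with $n=N$ rules out convergence in probability. In the second, Lemma 8(ii) rules out almost sure convergence.

In the third case, regular variation gives $\theta\in(0,1/4)$ such that $|h_n-h_N|\le f_0\gamma h_N/4$ for all $n\in[(1-\theta)N,N]$ and all large $j$. Lemma 8(i) then yields, for a suitable $j_0$,

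$$\sum_nP(\mathcal E_n\ge\delta\gamma)\ge c\sum_{j\ge j_0}NP_j=\infty.\qquad\square$$

**Proof of Corollary 1.** Under either assumption in (a), $\bar q_{1/2}(n)^2=O(1/n)$. The second term in (7) is then $O(n/k_n^2)$, and both terms tend to $0$.

In (b), for each $\varepsilon>0$ and all large $n$, we have $e^{-\varepsilon k_n^2/n}\le(\log n)^{-2}$ and $q(n)^2/(nh_n^2)\le q(n)^2/\log\log n$. So Theorem 2(ii) applies. □

**Proof of Theorems 3 and 4.** Take $d=0$ for Theorem 3 and $d=1$ for Theorem 4. In both cases the hypotheses give $h_n\to0$, $t_n\to0$ and $nt_n\to\infty$. Fix $d/2<s<1+d$. The index of $t_n$ is at least $-1/2$, so that of $1/(nt_n^{2+d})$ is at most $d/2$. By Lemma 5(b), condition (9) or (10) implies

$$\sum_j\bar q_s(N)^2/t_N^{2+d}<\infty.\tag{14}$$

*Sufficiency in Theorem 3.* For $n\in B_j$ we have $b_j\le h_n\le b_j+2/N$. Since $k_N\to\infty$, it follows that $h_n/h_N\to1$ uniformly on $B_j$.

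Put $\varepsilon_j=Dt_N/h_N$, where $D$ is a large constant. For large $j$ we have $f(x_0)>2\varepsilon_j$, so the radii of Lemma 4 are at most $h_n/f(x_0)$. By (8), the left side of (3) is at most $Lr^{1+\beta}$. Also,

$$Lr^\beta\le Ch_N^\beta\le Ct_N/h_N.$$

Hence, if $D$ is large, (3) holds with $\varepsilon=\varepsilon_j$ for all $n\in B_j$ and all large $j$.

As $n$ runs through $B_j$, the points $x_0\pm r_+$ and $x_0\pm r_-$ stay in four deterministic intervals of length $O(1/N)$. This is the reason for the stepwise choice of $k_n/n$. Each of these intervals $J$ has $F(J)=O(1/N)=o(t_N)$.

By Lemma 4, if $\mathcal E_n>2\varepsilon_j$ for some $n\in B_j$, then $\Delta_N(J)>cDNt_N$ for one of the four intervals. Lemma 3 with $d=0$ and $A=1$ gives, for large $j$,

$$P\Big(\max_{n\in B_j}\mathcal E_n>2\varepsilon_j\Big)\le C\exp(-cD^2\log\log N)+C\frac{\bar q_s(N)^2}{t_N^2},$$

where $c$ does not depend on $D$. For large $D$ this is summable in $j$, by (14). Since $\varepsilon_j\le Ct_n/h_n$ on $B_j$, the Borel–Cantelli lemma gives the stated rate.

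*Sufficiency in Theorem 4.* Lemma 3 with $d=1$ gives, for large $j$,

$$P(\Delta_N(\mathbb R)>D_1Nt_N)\le CN^{1/2-cD_1^2}+C\bar q_s(N)^2/t_N^3.$$

This is summable for large $D_1$. By the Borel–Cantelli lemma and regular variation, there is a constant $D_2$ such that, almost surely, $\Delta_n(\mathbb R)\le D_2nt_n$ for all large $n$.

Put $\varepsilon_n=Dt_n/h_n$. The hypotheses give $\varepsilon_n\ge cDh_n^{\beta/(\beta+1)}$. So, for large $D$ and $n$, we have $h_n/(2\varepsilon_n)\le y_0$ and $L(h_n/(2\varepsilon_n))^\beta\le\varepsilon_n$. Thus (3) holds at every $x$. By Lemma 4, $\mathcal E_n>2\varepsilon_n$ would imply

$$\Delta_n(\mathbb R)\ge\frac{Dnt_n}{4(\sup f+\varepsilon_n)}.$$

If also $D>4D_2(\sup f+1)$, then almost surely this happens only finitely often.

*Necessity in both theorems.* Let $q$ be nonincreasing, and suppose that $\sum q(n)^2/(nt_n^{2+d})=\infty$. Then $\sum_jq(N)^2/t_N^{2+d}=\infty$. There is a sequence $\kappa_j\to\infty$ with

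$$\sum_j\min\Big\{1,\frac{q(N)^2}{(\kappa_jt_N)^{2+d}}\Big\}=\infty.$$

To construct it, keep $\kappa_j$ constant until the partial sum has grown by $1$, then increase $\kappa_j$ by $1$, and repeat.

Replace $\kappa_j$ by $\min\{\kappa_j,\gamma_0h_N/t_N\}$. The series still diverges, and still $\kappa_j\to\infty$. Apply Lemma 8(ii), case (a), with $w_j=\kappa_jt_N$. It gives a sequence in $\mathcal S_m(q,f)$ for which, with probability at least $1/4$,

$$\mathcal E_N\ge\delta\kappa_jt_N/h_N\quad\text{for infinitely many }j.$$

So the rate $O(t_n/h_n)$ does not hold almost surely. □

**Proof of Corollaries 2 and 3.** For Corollary 2, apply Theorem 3 with $t_n=(\log\log n/n)^{1/2}$. Here $h_n$ has the order of $t_n^{1/(1+\beta)}$. For Corollary 3, apply Theorem 4 with $\beta=1$ and $t_n=(\log n/n)^{1/2}$. Here $h_n\sim t_n^{2/3}$. Conditions (9) and (10) become the stated series.

For the last assertion of each corollary, use case (b) of Lemma 8 with $w_j=\gamma t_N$ and $\Lambda\gamma^2=1/4$. In Corollary 2 we get $P_j\ge cj^{-1/4}$, and in Corollary 3 we get $P_j=1$ for large $j$. In both cases $\sum P_j=\infty$. Hence, for some NA sequence with density $f$, the inequality $\mathcal E_N\ge\delta\gamma t_N/h_N$ holds infinitely often with probability at least $1/4$. □

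## 6. Conclusions

For $m$-AANA samples, the error probability of the nearest neighbor estimator is governed by two terms. One is exponential in $k_n^2/n$, and the other is polynomial in $q(n)$ and $k_n/n$. For regularly varying $k_n$ and nonincreasing $q$, these terms give exact criteria for weak and strong consistency, both at a point and uniformly, and for uniform complete consistency. The same method gives an iterated logarithm rate at a point and determines which nonincreasing coefficients permit the almost sure rates of Theorems 3 and 4. Pointwise complete consistency is characterized unless $k_n$ has index $1/2$. In that case our condition is proved only to be necessary, and the exact criterion remains open.
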